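# Within the Groups: A Short Proof of Misclassification-Robust Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of González-Casasús (2026): in a linear model with locally misclassified groups, bias-aware confidence intervals for the common slopes are uniformly valid. I write the within-group transformation as a matrix and apply it to each misclassification flow separately. The slope bias then takes one line to compute. The same matrix shows that the sensitivity weights depend on the regressors only through their second-moment matrix, so estimating them requires no further law of large numbers. Coverage follows from the probability integral transform. One argument handles cross sections and panels, and it uses only textbook facts about weak convergence.

**JEL Classification:** C12, C23, C38.

**Key words:** Grouped Fixed-Effects, Local Misclassification, Within Transformation, Bias-Aware Inference.

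## 1 Introduction

Grouped fixed-effects are a common way to control for unobserved heterogeneity (Bonhomme and Manresa, 2015). Since memberships are estimated, some units receive the wrong intercept. When their share is of order $n^{-1/2}$, the resulting slope bias is of the same order as the standard error.

González-Casasús (2026), henceforth GC, shows how to conduct inference in this regime. The bias is linear in the misclassification rates, its coefficients can be estimated, and bounds on the rates therefore yield a uniformly valid confidence interval. This is Theorem 3 of GC. Its proof rests on Theorems 1 and 2, Corollaries 1 and 4, and Propositions 1 and 2 of that paper, and I know of no other proof.

In this paper, I prove the theorem and those six supporting results from the start. The limit distribution comes from the normal equations, as it does in GC. The simplification is in the three steps that follow.

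The first step is the bias formula. GC inverts the second-moment matrix by blocks, computes the entries of an aggregate misclassification matrix, evaluates three bias terms and a Schur complement, and recombines them. The calculation is then adapted to panels. I instead apply the within transformation to a single flow of units from one group to another. The two sources of bias in that flow are mapped to the same contrast of group means, so the formula appears already factored, for any number of periods.

The second step is consistency of the estimated coefficients. GC treats group shares, means and variances in turn, each with its own law of large numbers and remainder terms. I observe that everything needed is a continuous function of one matrix, whose convergence is already a hypothesis.

The third step is coverage. I use the folded normal distribution function in place of its quantile. The estimated critical value then drops out, and the worst-case comparison that GC takes from the literature becomes the sign of one derivative.

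The tools are classical. Partialling out is due to Frisch and Waugh (1933) and Lovell (1963). Computing a local bias by applying a fixed linear map to each perturbation is the idea behind the influence function of Hampel (1974) and the sensitivity of Andrews, Gentzkow and Shapiro (2017). The form of the interval comes from Donoho (1994) and Armstrong and Kolesár (2018, 2021), and passing from an interval to its $p$-value is standard. So is the use of subsequences to obtain uniformity (Andrews, Cheng and Guggenberger, 2020).

Apart from GC, the closest work is Battaglia, Christensen, Hansen and Sacher (2024), who derive a shifted normal limit with unchanged variance for regressions on generated variables. Luo, Guo and Gu (2026) find the misclassification rates that conventional inference can tolerate. Kurbucz (2026) uses partialling out to study the coverage lost when class probabilities are replaced by labels. These two papers concern group effects and conventional intervals.

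Section 2 presents the model and the bias, Section 3 states the coverage theorem, and Section 4 concludes. Appendix A contains the whole proof. Appendix B, which that proof does not use, discusses the class of distributions over which coverage is uniform.

## 2 Grouped Panel Data Model

Fix the numbers of groups $G$, covariates $K$ and periods $T$, and write $[n]=\{1,\dots,n\}$. The model is

$$y_i=\alpha_{g_i}+x_i'\beta+\epsilon_i,\qquad i\in[n],$$

where $y_i,\alpha_g,\epsilon_i\in\mathbb R^T$, the matrix $x_i$ is $K\times T$, and $g_i\in[G]$ is latent. The cross section is the case $T=1$. As in GC, the distribution of $(y_i,x_i,g_i)$ is fixed, while that of the estimated labels $\hat g_i$ may change with $n$.

Let $e_g$ be the $g$th unit vector of $\mathbb R^G$ and $J_g=e_g\otimes \mathrm I_T$. Set $m_i=J_{g_i}$, $\hat m_i=J_{\hat g_i}$, $\alpha=(\alpha_1',\dots,\alpha_G')'$ and

$$Z_i=\begin{bmatrix}m_i\\x_i\end{bmatrix},\qquad \hat Z_i=\begin{bmatrix}\hat m_i\\x_i\end{bmatrix},\qquad \psi=\begin{bmatrix}\alpha\\ \beta\end{bmatrix}.$$

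Then $J_g'\alpha=\alpha_g$ and $y_i=Z_i'\psi+\epsilon_i$. Let $\hat\psi=(\hat\alpha',\hat\beta')'$ be the least squares estimator based on $\hat Z_i$, with residuals $\hat\epsilon_i$. Define

$$M=\mathbb E[Z_iZ_i'],\qquad \Sigma=\mathbb E[Z_i\epsilon_i\epsilon_i'Z_i'],\qquad V=M^{-1}\Sigma M^{-1},$$

$$\pi_g=\mathbb P(g_i=g),\qquad \mu_g=\mathbb E[x_i\mid g_i=g],\qquad S=\mathbb E[(x_i-\mu_{g_i})(x_i-\mu_{g_i})'].$$

Equivalently, $S=\sum_g\sum_t\pi_g\mathrm{Var}(x_{it}\mid g_i=g)$. A hat on any of these six objects means that it is computed from the empirical distribution of $(x_i,\hat g_i,\hat\epsilon_i)$. Statistics may be set arbitrarily when a required inverse does not exist.

Two quantities describe the flow from true group $b$ to label $a\ne b$. The first is the local rate $q_{a|b}\geqslant0$, corresponding to a misclassification probability of about $q_{a|b}/\sqrt n$. The second is the mean of $\epsilon_i$ among the units in the flow. Following GC, I write this mean as $R_{ab}(\alpha_a-\alpha_b)$, where $R_{ab}=\mathrm{diag}(\rho_{ab,1},\dots,\rho_{ab,T})$. Sums written $\sum_{a,b}$ run over ordered pairs with $a\ne b$.

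**Assumption 1** *(a) $\mathbb E\|Z_i\|^2<\infty$, $\mathbb E\|Z_i\epsilon_i\|^2<\infty$, and $M$ is nonsingular.*

*(b) $\hat M\xrightarrow{p}M$ and*

$$\frac1{\sqrt n}\sum_{i=1}^n\hat Z_i(\hat m_i-m_i)'\xrightarrow{p}\Lambda:=\sum_{a,b}\pi_bq_{a|b}\begin{bmatrix}J_a\\ \mu_b\end{bmatrix}(J_a-J_b)'.$$

*(c) $\hat\Sigma\xrightarrow{p}\Sigma$ and*

$$\frac1{\sqrt n}\sum_{i=1}^n\hat Z_i\epsilon_i\xrightarrow{d}N(\Xi,\Sigma),\qquad \Xi:=\sum_{a,b}\pi_bq_{a|b}\begin{bmatrix}J_a-J_b\\0\end{bmatrix}R_{ab}(\alpha_a-\alpha_b).$$

This is Assumption 2(a)–(c) of GC, and for $T=1$ it is Assumption 1(a)–(c) of GC. The two blocks of $\Lambda$ are called $\Omega\otimes\mathrm I_T$ and $\bar\Gamma$ there. Part (d) of those assumptions, which restricts the error distribution, is not needed.

The sensitivity weights are

$$\kappa_{ab}=\pi_b\,S^{-1}(\mu_a-\mu_b)(\mathrm I_T-R_{ab})(\alpha_a-\alpha_b),\tag{1}$$

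and $\hat\kappa_{ab}$ is obtained by putting a hat on each ingredient. The matrix $R_{ab}$ is a feature of the classifier. As in GC, $\hat R_{ab}$ is throughout either its known value or a consistent estimate of it.

**Theorem 1** *Under Assumption 1, as $n\to\infty$:*

*(i) $\sqrt n(\hat\psi-\psi)\xrightarrow{d}N(\delta,V)$ with $\delta=M^{-1}(\Xi-\Lambda\alpha)$, and $\hat V\xrightarrow{p}V$;*

*(ii) the slope block of $\delta$ is $\delta_\beta=\sum_{a,b}\kappa_{ab}q_{a|b}$;*

*(iii) $\hat\kappa_{ab}\xrightarrow{p}\kappa_{ab}$ for all $a\neq b$.*

Part (i) gives Theorems 1 and 2 of GC, part (ii) gives Corollaries 1 and 4, and part (iii) gives Propositions 1 and 2.

Formula (1) has a direct reading, which the proof follows. A unit from group $b$ with label $a$ is demeaned by the wrong group mean, so its demeaned regressor averages $\mu_b-\mu_a$. It also receives the wrong intercept, so its regression error averages $(\mathrm I_T-R_{ab})(\alpha_b-\alpha_a)$. The weight $\kappa_{ab}$ is the product of the two, scaled by $\pi_bS^{-1}$.

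## 3 Robust Inference

Given finite bounds $\bar q_b\geqslant0$, the admissible rates form the set

$$\mathcal Q=\Big\{q\geqslant0:\ \sum_{a:\,a\ne b}q_{a|b}\leqslant\bar q_b\ \text{ for all }b\in[G]\Big\}.$$

GC takes $\mathcal P_n$ to be the distributions that satisfy the assumptions with rates in $\mathcal Q$. Since Assumption 1 concerns limits, this is a condition on sequences of distributions, and I spell it out.

**Assumption 2** *Every sequence $P_n\in\mathcal P_n$, with $n$ ranging over an infinite set of integers, has a subsequence along which Assumption 1 holds for some $q\in\mathcal Q$.*

Because $\mathcal Q$ is compact, this holds whenever the limits in Assumption 1 are uniform in $q$. Appendix B shows that it is automatic for independently sampled and classified units. It also shows that no proof can work if the limits are only required for each fixed $q$, since the conclusion is then false.

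Fix $c\in\mathbb R^K$ and a level $\tau\in(0,1)$. Let $V_c=c'V_\beta c$ and $\hat V_c=c'\hat V_\beta c$, where the subscript $\beta$ selects the slope block. As in GC, whose argument divides by it, $V_c$ is positive. Write $cv_\tau(s)$ for the $1-\tau$ quantile of $|N(s,1)|$. The interval of GC is

$$\mathcal C_c=\Big[c'\hat\beta\pm cv_\tau\Big(\hat B_c\big/\sqrt{\hat V_c}\Big)\sqrt{\hat V_c/n}\Big],\qquad \hat B_c=\sum_{b=1}^G\bar q_b\max_{a\ne b}|c'\hat\kappa_{ab}|.$$

**Theorem 2 (Theorem 3 of GC)** *Under Assumption 2,*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n}P(c'\beta\in\mathcal C_c)\geqslant1-\tau.\tag{2}$$

The result covers cross sections and panels, any number of groups and covariates, and both exogenous and endogenous misclassification. The proof uses the data only through the limits in Assumption 1. In particular, it never invokes independence across units, which generally fails for labels fitted on the estimation sample.

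## 4 Conclusion

The validity of the misclassification-robust interval rests on two algebraic facts. The within transformation reduces each misclassification flow to a contrast of group means, and the regressor moments entering the bias can be read off the second-moment matrix. Given these, uniform coverage is a short exercise in weak convergence. The separate results of GC on the value of $R_{ab}$ for particular classifiers, and on debiasing, are not revisited here.

# Appendix

## A Proofs

I use Slutsky's lemma, the continuous mapping theorem, and the portmanteau inequality: if $X_n\xrightarrow{d}X$ and $A$ is closed, then $\limsup_n\mathbb P(X_n\in A)\leqslant\mathbb P(X\in A)$. See van der Vaart (1998, Chapter 2).

**Proof of Theorem 1.** (i) Since $y_i-\hat Z_i'\psi=\epsilon_i-(\hat m_i-m_i)'\alpha$, the normal equations read

$$\hat M\sqrt n(\hat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\hat Z_i\epsilon_i-\frac1{\sqrt n}\sum_{i=1}^n\hat Z_i(\hat m_i-m_i)'\alpha.\tag{3}$$

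The right side converges in distribution to $N(\Xi-\Lambda\alpha,\Sigma)$. Both claims follow because $(\hat M,\hat\Sigma)\xrightarrow{p}(M,\Sigma)$ and $M$ is nonsingular.

(ii) Let $L=\begin{bmatrix}-\mu_1&\cdots&-\mu_G&\mathrm I_K\end{bmatrix}$. Then

$$LZ_i=x_i-\mu_{g_i},\qquad L\begin{bmatrix}J_a\\ \mu_b\end{bmatrix}=L\begin{bmatrix}J_a-J_b\\0\end{bmatrix}=\mu_b-\mu_a.$$

As $x_i-\mu_{g_i}$ has mean zero given $g_i$, we have $LM=\mathbb E[(x_i-\mu_{g_i})Z_i']=\begin{bmatrix}0&S\end{bmatrix}$. Also, $S=LML'$ is positive definite because $M$ is and $L$ has full row rank. Multiplying $M\delta=\Xi-\Lambda\alpha$ by $L$ gives

$$S\delta_\beta=\sum_{a,b}\pi_bq_{a|b}(\mu_b-\mu_a)(R_{ab}-\mathrm I_T)(\alpha_a-\alpha_b)=S\sum_{a,b}\kappa_{ab}q_{a|b}.$$

(iii) For $g\in[G]$, the $g$th diagonal block of $M$ is $\pi_g\mathrm I_T$, so $\pi_g>0$. The $g$th block in its last $K$ rows is $\pi_g\mu_g$. Hence $\pi_g$, $\mu_g$, $L$ and $S=LML'$ are functions of $M$, continuous at $M$. These identities hold for the empirical distribution as well, so $\hat\pi_g$, $\hat\mu_g$ and $\hat S$ are the same functions of $\hat M$ and are consistent. So are $\hat\alpha$, by (i), and $\hat R_{ab}$. The claim follows from (1). ■

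**Proof of Theorem 2.** Choose $P_n\in\mathcal P_n$, along an infinite set of $n$, whose coverage probabilities converge to the left side of (2). By Assumption 2, we may suppose that Assumption 1 holds along this sequence for some $q\in\mathcal Q$. Theorem 1 gives

$$W_n:=\frac{\sqrt n\,c'(\hat\beta-\beta)}{\sqrt{\hat V_c}}\xrightarrow{d}W\sim N(d,1),\qquad \hat h:=\frac{\hat B_c}{\sqrt{\hat V_c}}\xrightarrow{p}h,$$

where

$$|d|=\frac{\big|\sum_{a,b}c'\kappa_{ab}q_{a|b}\big|}{\sqrt{V_c}}\leqslant\frac{\sum_b\bar q_b\max_{a\ne b}|c'\kappa_{ab}|}{\sqrt{V_c}}=h.$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $r,s\geqslant0$, the distribution function of $|N(s,1)|$ at $r$ is

$$F(r,s)=\Phi(r-s)+\Phi(r+s)-1.$$

It is jointly continuous and strictly increasing in $r$. It is nonincreasing in $s$, since $\partial_sF=\phi(r+s)-\phi(r-s)\leqslant0$.

The interval is well defined with probability approaching one. It then misses $c'\beta$ exactly when $|W_n|>cv_\tau(\hat h)$, that is, when $F(|W_n|,\hat h)>1-\tau$. Since $F(|W_n|,\hat h)\xrightarrow{d}F(|W|,h)$, the portmanteau inequality yields

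$$\limsup_nP_n(c'\beta\notin\mathcal C_c)\leqslant\mathbb P\big(F(|W|,h)\geqslant1-\tau\big)\leqslant\mathbb P\big(F(|W|,|d|)\geqslant1-\tau\big)=\tau.$$

The equality holds because $F(\cdot,|d|)$ is the continuous distribution function of $|W|$, so $F(|W|,|d|)$ is uniform on $[0,1]$. ■

## B The Class of Distributions

This appendix supports the two remarks made after Assumption 2.

### B.1 Independent Units

GC motivates Assumption 1 by misclassification probabilities of order $n^{-1/2}$ that do not depend on the covariates, given the true group. With independent units, that description implies Assumption 2 without further moment conditions.

**Proposition B.1** *Let Assumption 1(a) hold, let $\mathbb E[Z_i\epsilon_i]=0$, and fix the matrices $R_{ab}$. Suppose that under each $P\in\mathcal P_n$ the $(y_i,x_i,g_i,\hat g_i)$ are i.i.d. and that, for some $q(P)\in\mathcal Q$ and all $a\ne b$,*

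$$P(\hat g_i=a\mid g_i=b,x_i)=\frac{q_{a|b}(P)}{\sqrt n},\qquad \mathbb E_P[\epsilon_i\mid\hat g_i=a,g_i=b]=R_{ab}(\alpha_a-\alpha_b),$$

*the latter whenever $q_{a|b}(P)>0$. Then Assumption 1 holds along every sequence with $q(P_n)\to q$. Since $\mathcal Q$ is compact, Assumption 2 holds.*

**Proof of Proposition B.1.** Use Frobenius norms, so that $\|\hat Z_i\|=\|Z_i\|\geqslant1$ and $\|\epsilon_i\|\leqslant\|Z_i\epsilon_i\|$. Let $D_i=\mathbb 1\{\hat g_i\ne g_i\}$ and $H_i=\|Z_i\|^2+\|\epsilon_i\|^2$. The variable $H_i$ is integrable with a fixed distribution, and $P_n(D_i=1)\to0$. Hence

$$\mathbb E_{P_n}[D_iH_i]\to0.\tag{4}$$

As $\|\hat Z_i\hat Z_i'-Z_iZ_i'\|\leqslant2D_iH_i$, the law of large numbers and (4) give $\hat M\xrightarrow{p}M$.

Next, for $a\ne b$,

$$\frac1{\sqrt n}\sum_{i=1}^n\mathbb 1\{\hat g_i=a,g_i=b\}\,(1,\ x_i,\ \epsilon_i)\xrightarrow{p}\pi_bq_{a|b}\,\big(1,\ \mu_b,\ R_{ab}(\alpha_a-\alpha_b)\big).$$

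Indeed, the means converge by hypothesis, and each entry has variance at most $\mathbb E_{P_n}[D_iH_i]$. Summing over flows gives the limit $\Lambda$ in Assumption 1(b), and also $n^{-1/2}\sum_i(\hat Z_i-Z_i)\epsilon_i\xrightarrow{p}\Xi$. The distribution of $n^{-1/2}\sum_iZ_i\epsilon_i$ does not depend on the classifier and converges to $N(0,\Sigma)$. This gives the normal limit in Assumption 1(c).

It remains to treat $\hat\Sigma$. By (3), $n\|\hat\psi-\psi\|^2=O_p(1)$. Since $\hat\epsilon_i=\epsilon_i-(\hat m_i-m_i)'\alpha-\hat Z_i'(\hat\psi-\psi)$, there is a constant $C$ such that

$$\frac1n\sum_{i=1}^n\|\hat Z_i\hat\epsilon_i-Z_i\epsilon_i\|^2\leqslant\frac Cn\sum_{i=1}^nD_iH_i+2n\|\hat\psi-\psi\|^2\cdot\frac{\max_i\|Z_i\|^2}{n}\cdot\frac1n\sum_{i=1}^n\|Z_i\|^2.$$

The first term is $o_p(1)$ by (4). So is the second, because $n\,\mathbb P(\|Z_i\|^2>\eta n)\to0$ for each $\eta>0$, and hence $\max_i\|Z_i\|^2=o_p(n)$. The Cauchy–Schwarz inequality and the law of large numbers for $Z_i\epsilon_i\epsilon_i'Z_i'$ now give $\hat\Sigma\xrightarrow{p}\Sigma$. ■

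### B.2 Limits for Each Fixed Rate Are Not Enough

Take $G=2$, $K=T=c=1$, $\alpha=(-1,1)'$, $\mathcal Q=[0,1]^2$ and $\hat R_{ab}=R_{ab}=0$. Let the units be i.i.d., with $g_i$ uniform and $x_i=\alpha_{g_i}+v_i$. Here $v_i$ and $\epsilon_i$ are standard normal, and $g_i,v_i,\epsilon_i$ are independent.

Under $P_{n,q}$, switch labels independently with probabilities $q_{a|b}/\sqrt n$, with one exception: if $q=(1/n,1/n)$, draw all labels by independent fair coins. Each fixed $q$ is exceptional for at most one $n$. By Proposition B.1, $(P_{n,q})_n$ therefore satisfies Assumption 1 for every fixed $q\in\mathcal Q$.

Along the exceptional points, however, the labels are independent of the data. By the law of large numbers,

$$\hat\beta\xrightarrow{p}\beta+\frac{\mathrm{Cov}(x_i,\alpha_{g_i})}{\mathrm{Var}(x_i)}=\beta+\frac12,$$

while $\hat B_c\xrightarrow{p}0$ and $\hat V_c$ has a finite positive limit. The interval shrinks to the wrong point, so $\inf_{q\in\mathcal Q}P_{n,q}(\beta\in\mathcal C_c)\to0$. The hypothesis of Theorem 3 of GC must thus be understood to apply along sequences of distributions, as in Assumption 2.
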